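# Complete Equivariant Structural Encodings for Graph Transformers Need $n^{1-o(1)}$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

The SEG-WL test of Zhu et al. ties the distinguishing power of a graph Transformer to its structural encoding. Their *SPIS* encoding shows that $O(\log n)$ bits per node pair can already separate graphs that 3-WL cannot. We determine how far this approach can go. Every permutation-equivariant encoding that makes SEG-WL complete on graphs with at most $n$ nodes needs $n^{1-o(1)}$ bits **per entry**, however it is computed. This holds on connected graphs of maximum degree three, and for higher-dimensional tests up to dimension $(\log n)^{1/7}$. The exponent is optimal, since $O(n\log n)$ bits per node suffice. Without equivariance, three bits per pair suffice. The lower bound comes from a construction of $2^{n^{1-o(1)}}$ non-isomorphic graphs, each with only $n^{o(1)}$ automorphism orbits on $k$-tuples for every fixed $k$.

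## 1 Introduction

A graph Transformer sees the edges of its input through a structural encoding, which attaches a value to each node and each node pair. Zhu et al. [21] bound the power of such models by the SEG-WL test and show that refining the encoding can only strengthen the test. They apply this principle by adding two counts to the shortest path distance. The resulting *SPIS* encoding separates all connected graphs with at most eight nodes, and also a pair on which 3-WL fails.

One can go on adding counts, spectral features, learned features or hashes. The usual way to limit an encoding is to place it in the WL hierarchy, but this says nothing about encodings in general. Any given pair of non-isomorphic graphs is separated by some one-bit encoding. Moreover, even one bit per pair leaves room for the whole adjacency matrix. This raises two questions. *Can an encoding about as short as SPIS make graph Transformers distinguish all graphs? If not, how long must it be?*

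Our answers rest on **automorphism orbits**. An equivariant encoding repeats the same value along each orbit of node pairs, so the number of orbits limits what the test can learn (Theorem 4). To exploit this we need a very large family of graphs with very few orbits. These requirements pull against each other, because a fixed permutation group with $R$ orbits on pairs preserves at most $2^R$ graphs. We nevertheless construct $2^{n^{1-o(1)}}$ graphs with $n^{o(1)}$ orbits each (Theorem 5). They store their information in the way a fixed group of symmetries lifts through a parity circuit.

**Contributions.**

- We prove that every complete equivariant encoding has length $n^{1-o(1)}$, with no assumption on its computation or on the size of the network (Section 4, Theorem 1).
- We give $n^{1-o(1)}$ classification tasks such that a $b$-bit encoding yields a constant advantage over guessing on at most $b\,n^{o(1)}$ of them (Section 4, Theorem 2).
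- We match the exponent with a purely absolute encoding (Section 4, Theorem 3).
- We construct the highly symmetric graphs behind the lower bounds (Sections 5–6, Theorem 5).

Thus the optimal length is $n^{1\pm o(1)}$. Neither relative encodings nor tests of any fixed higher dimension improve the exponent.

## 2 Related Work

### 2.1 Expressivity of Graph Transformers

**Particular Encodings.** Tests closely related to SEG-WL were introduced by Zhang et al. [19] and Black et al. [5]. The latter show that absolute and relative encodings are interchangeable on unfeatured graphs when their length is unrestricted. Shortest path distance, resistance distance and eigenspace projections are bounded by 3-WL [19, 20], so the graphs of Cai, Fürer and Immerman [6] defeat them. The WL hierarchy remains incomplete even on graphs with simple spectrum [10].

**Size Lower Bounds.** The closest results on encoding size are those of Flora et al. [9]. They exhibit graphs that are not separated by the first $\Omega(n)$ eigenspace projections, or by the first $\Omega(n)$ adjacency powers. Yan et al. [18] give information-theoretic limits on locating nodes from distance and spectral features. These results concern specified families of encodings. Other lower bounds restrict the capacity of the network [3, 4, 11]. Our bound covers all equivariant encodings and networks of unlimited capacity. We know of no earlier superlogarithmic bound in this generality.

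### 2.2 Symmetry and Parity Constructions

**Orbit Tables.** Summarizing a structure by a table of its tuple types is a standard idea in finite model theory [12]. Dawar and Hella [7] used structures with few types to limit logics with finitely many generalized quantifiers. Theorem 4 is a counting version of this idea.

**Gadgets and Groups.** Our gate gadgets are those of [6]. Symmetric XOR circuits were studied by Pago [13] for a different purpose. Xia and Zheng [17] use the large middle layers of a graded algebra of functions to construct many minimally transitive groups. We also use a large layer of functions, but need a group with few orbits on tuples. Our upper bound adapts the counting of vertex-transitive graphs through small transitive subgroups, due to Babai and Sós [2] and Pyber [14], as presented in [17].

## 3 Preliminaries

**Basic Notations.** Graphs $G=(V,E)$ are finite, simple and undirected, and have no node features. Logarithms have base 2. Let $\rho_k(G)$ be the number of orbits of $\operatorname{Aut}(G)$ on $V^k$. For a tuple $\mathbf v$, the atomic type $\operatorname{atp}(\mathbf v)$ records which entries are equal and which are adjacent. The tuple $\mathbf v[i\leftarrow u]$ is $\mathbf v$ with its $i$-th entry replaced by $u$. Throughout,
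$$\Lambda=\Lambda(n)=2^{(\log n)^{2/3}\log\log n}=n^{o(1)}.$$

**Structural Encodings.** A scheme $S=(f_A,f_R)$ in the sense of [21] gives values $f_A(v,G)$ and $f_R(v,u,G)$. Omitting injective hashes, the $S$-SEG-WL test computes
$$g_0(v)=f_A(v,G),\qquad g_t(v)=\{\!\{(g_{t-1}(u),f_R(v,u,G)):u\in V\}\!\}.$$
It distinguishes two graphs if their multisets of labels differ for some $t$. Consider a model that initializes node embeddings from $f_A$, updates them from multisets of this form, and reads out the multiset of embeddings. Such a model distinguishes no more graphs than the test [21, Theorem 1].

We prove our lower bounds for a stronger family of tests.

**Definition 3.1 (Equivariant Scheme).** A scheme of *dimension* $k$ and *length* $b$ gives values $f_A(\mathbf v,G)$ and $f_R(\mathbf v,u,G)$ in $\{0,1\}^b$, for $\mathbf v\in V^k$ and $u\in V$. It is *equivariant* if every graph isomorphism preserves these values.

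Equivariance is part of the definition of an encoding in [5, 9]. The schemes *Neighbor*, *SPD* and *SPIS* of [21] all have it. A scheme may depend on a size bound $n$, and need only be defined on graphs with at most $n$ nodes.

**Definition 3.2 ($k$-Dimensional Test).** Put $g_0(\mathbf v)=(\operatorname{atp}(\mathbf v),f_A(\mathbf v,G))$. The label $g_t(\mathbf v)$ consists of $g_{t-1}(\mathbf v)$ and the multiset
$$\{\!\{\big(\operatorname{atp}(\mathbf v,u),\,f_R(\mathbf v,u,G),\,g_{t-1}(\mathbf v[1\leftarrow u]),\dots,g_{t-1}(\mathbf v[k\leftarrow u])\big):u\in V\}\!\}.$$
The *outcome* on $G$ is the sequence of multisets $\{\!\{g_t(\mathbf v):\mathbf v\in V^k\}\!\}$ for all $t\ge0$. The scheme is *complete* on a class if non-isomorphic members have different outcomes.

For $k=1$ this is SEG-WL with adjacency and equality supplied for free. With constant encodings it is the folklore $k$-WL test, which corresponds to $(k+1)$-WL in the numbering of [21].

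## 4 Encoding Length and Graph Transformers

This section states the main results. Theorem 1 is proved in Sections 5 and 6, and Theorems 2 and 3 in Appendix A.

### 4.1 A Lower Bound for All Equivariant Encodings

**Theorem 1.** *For every sufficiently large $n$ there is a family $\mathcal F_n$ of $2^D$ pairwise non-isomorphic graphs, with $D\ge n/\Lambda$. They are connected, have maximum degree three, and have the same number of nodes, at most $n$. For all $k,b\ge1$, every equivariant scheme of dimension $k$ and length $b$ has at most $2^J$ outcomes on $\mathcal F_n$, where*
$$J=2\Lambda^{(k+1)^2}\big(b+(k+1)^2\log n\big).$$

Completeness on $\mathcal F_n$ forces $J\ge D$. For SEG-WL this gives
$$b\ \ge\ \frac{n}{2\Lambda^5}-4\log n\ =\ n^{1-o(1)}.$$
The bound $b\ge n^{1-o(1)}$ persists for all $k\le(\log n)^{1/7}$, since then $\Lambda^{(k+1)^2}=n^{o(1)}$. In this range, suppose $b\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Then $J\le D/2$ for large $n$, so at least $2^{n/(2\Lambda)}$ non-isomorphic graphs share one outcome. Every Transformer with that scheme gives all of them the same output.

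The same graphs limit the reuse of one encoding across tasks, even when a separate network is trained for each task.

**Theorem 2.** *There are balanced targets $c_1,\dots,c_D:\mathcal F_n\to\{0,1\}$ with the following property. Fix an equivariant scheme of dimension $k$ and length $b$, and let $0<\eta\le1/2$. At most $J/(2\eta^2)$ of the targets can be predicted from the outcome with accuracy at least $1/2+\eta$ on a uniformly random member of $\mathcal F_n$.*

For fixed $k$ and $\eta$ this is $b\,n^{o(1)}$ targets. Conversely, any $b$ chosen targets can be solved exactly by writing their values on every node.

### 4.2 A Matching Upper Bound

**Theorem 3.** *There is an equivariant absolute encoding of length $O(n\log n)$ whose multiset of node values determines every graph with at most $n$ nodes up to isomorphism.*

With this encoding, the initial labels of SEG-WL already distinguish all such graphs.

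## 5 General Discussions on Symmetry and Structural Encodings

### 5.1 Three Bits Suffice without Symmetry

Choose a representative $G^*$ on $\{1,\dots,|V|\}$ for each isomorphism class. Let $o(v)$ be the least image of $v$ under an isomorphism $G\to G^*$. The map $o$ is equivariant. The following folklore observation shows why symmetry is essential to Theorem 1.

**Proposition 1.** *An equivariant scheme of length three makes SEG-WL complete on graphs with trivial automorphism group. If equivariance is not required, length three suffices on all graphs.*

*Proof.* Let $f_A$ be constant. Let $f_R(v,u,G)$ record $\operatorname{atp}(v,u)$ and whether $o(v)<o(u)$, which takes five values. If $\operatorname{Aut}(G)$ is trivial, then $o$ is an isomorphism onto $G^*$. The label $g_1(v)$ determines $o(v)$ by counting. Hence $g_2(v)$ determines $o(v)$ and its neighborhood in $G^*$. For the second claim, replace $o$ by any one isomorphism $G\to G^*$. ∎

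### 5.2 Orbits Limit the Number of Outcomes

**Theorem 4.** *Let $n\ge2$. On the graphs with at most $n$ nodes and $\rho_{k+1}(G)\le R$, an equivariant scheme of dimension $k$ and length $b$ has at most $2^{2R(b+(k+1)^2\log n)}$ outcomes.*

The proof is in Appendix A.3. Our main construction shows that there are far more such graphs than outcomes.

**Theorem 5.** *For every sufficiently large $n$ there are $2^D$ pairwise non-isomorphic connected graphs of maximum degree three, with $D\ge n/\Lambda$. They have the same number of nodes, at most $n$, and each satisfies*
$$\rho_k(G)\le\Lambda^{k^2}\qquad\text{for all }k\ge1.$$

Theorem 1 follows by applying Theorem 4 to this family with $R=\Lambda^{(k+1)^2}$.

## 6 Parity-Circuit-Based Graphs

This section proves Theorem 5. We find a group with few orbits on tuples that fixes a large space $B$ of functions modulo another space $N$. We then build a symmetric circuit whose possible outputs form $N$, and pin its output to some $\beta\in B$. Every symmetry changes $\beta$ by an element of $N$, so flipping wires compensates for it. Yet different choices of $\beta$ give non-isomorphic graphs.

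Fix integers $d\ge4$ and $m\ge1$, and put $q=2^d$ and $s=d(d+1)/2$. All linear algebra is over $\mathbb F_2$.

### 6.1 A Group with Few Orbits

Let $X=\mathbb F_2^d$. Let $H$ be the group of maps $h:X\to X$ of the form
$$(hx)_j=x_j+a_j(x_1,\dots,x_{j-1}),\qquad j=1,\dots,d,$$
where each $a_j$ is an affine function. Its order is $2^s$.

**Lemma 1.** *$H$ has at most $(d2^k)^{k-1}$ orbits on $X^k$.*

*Proof.* Write a $k$-tuple as a $d\times k$ matrix with rows $r_1,\dots,r_d$. For $0\le j\le d$, put $W_j=\operatorname{span}(\mathbf 1,r_1,\dots,r_j)\subseteq\mathbb F_2^k$.

Suppose a second tuple, with rows $r'_j$, has the same chain $(W_j)$. Both $r_j$ and $r'_j$ generate $W_j/W_{j-1}$, which has at most two elements. So $r'_j+r_j\in W_{j-1}$. Expressing this vector in terms of $\mathbf 1,r_1,\dots,r_{j-1}$ defines an affine function $a_j$. The resulting $h\in H$ maps the first tuple to the second.

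A chain has at most $k-1$ strict inclusions, and it is determined by the pairs $(j,r_j)$ at which they occur. Padding this list with copies of $(1,0)$ gives the bound. ∎

The monomials $x_I=\prod_{j\in I}x_j$, for $I\subseteq\{1,\dots,d\}$, form a basis of the functions $X\to\mathbb F_2$. Give $x_I$ the *weight* $\operatorname{wt}(I)=\sum_{j\in I}j$. For every $h\in H$,
$$x_I\circ h=x_I+(\text{a sum of monomials of smaller weight}).\tag{1}$$
Indeed, every other term in the expansion of $\prod_{j\in I}(x_j+a_j)$ replaces some variable by a constant or an earlier variable. Reducing by $x_j^2=x_j$ cannot increase the weight.

Weights lie in $\{0,\dots,s\}$, and complementation exchanges the weights $w$ and $s-w$. We can therefore fix a most frequent weight $w$ with $w\ge s/2>d$. At least $q/(s+1)$ monomials have weight $w$.

Let $\Gamma=H^m$ act coordinatewise on $Y=X^m$. The products $x_{I_1}\otimes\dots\otimes x_{I_m}$ form a basis of the functions on $Y$. Define two subspaces:

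- $B$ is spanned by the products with $\operatorname{wt}(I_i)=w$ for every $i$.
- $N$ is spanned by the products with $\operatorname{wt}(I_i)<w$ for some $i$.

**Lemma 2.** *We have $\dim B\ge(q/(s+1))^m$ and $B\cap N=0$. Moreover, $\beta\circ\gamma+\beta\in N$ for all $\beta\in B$ and $\gamma\in\Gamma$.*

*Proof.* The first two claims follow from the choice of $w$ and the disjointness of the two sets of basis vectors. For the third, take a basis product $\beta$ of $B$ and expand each factor of $\beta\circ\gamma$ by (1). Every term except $\beta$ has a factor of weight less than $w$. ∎

### 6.2 A Symmetric Circuit

An *$i$-line* is a subset of $Y$ obtained by fixing all coordinates except the $i$-th. An *input* is a triple $z=(\ell,I,h)$, where $\ell$ is an $i$-line for some $i$, $\operatorname{wt}(I)<w$, and $h\in H$. Its *type* is $(i,I)$, and its *support* is
$$Y_z=\{y\in\ell:x_I(h^{-1}y_i)=1\}.$$
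The group $\Gamma$ acts on inputs by $\gamma z=(\gamma\ell,I,\gamma_ih)$. This action preserves types and satisfies $Y_{\gamma z}=\gamma Y_z$. Every support has between $2$ and $q$ points. Every point lies in the supports of between $2$ and $mq2^s$ inputs.

The indicator of $Y_z$ is the tensor product of $x_I\circ h^{-1}$ in position $i$ with point indicators in the other positions. By (1), the functions $x_I\circ h^{-1}$ with $\operatorname{wt}(I)<w$ span the same space as the monomials of weight less than $w$. Hence
$$\operatorname{span}\{\mathbf 1_{Y_z}:z\text{ an input}\}=N.\tag{2}$$

We want to compute this span using gates with three wires, while keeping the symmetry. Define a *hierarchy* on a nonempty finite set $U$ recursively. If $|U|=1$, it is $\{U\}$. Otherwise it consists of $U$ together with hierarchies on the two parts of a partition of $U$, called the *children* of $U$. A hierarchy has $2|U|-1$ members. We use the following standard fact.

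**Lemma 3.** *A finite 2-group $K$ acting on $U$ preserves some hierarchy on $U$.*

*Proof.* Induct on $|U|$, the case $|U|=1$ being trivial. If the action is intransitive, split $U$ into two nonempty invariant sets and apply induction to each. Otherwise a point stabilizer lies in a subgroup $K'$ of index two. This normal subgroup has two orbits, $U_0$ and $\theta U_0$, where $\theta\notin K'$. Take a $K'$-invariant hierarchy on $U_0$ and its image under $\theta$. Elements of $K'$ preserve both hierarchies, and the other elements of $K$ exchange them. ∎

Let $P=\{(z,y):y\in Y_z\}$. Let $P_z$ be the set of its pairs with first entry $z$, and $P^y$ the set with second entry $y$. Choose hierarchies on all the sets $P_z$ and $P^y$ so that $\Gamma$ permutes them. To do so, apply Lemma 3 to the stabilizer of one $z$, or one $y$, in each orbit, and translate.

The *wires* are the members of these hierarchies, viewed as subsets of $P$. A singleton $\{(z,y)\}$ belongs to the hierarchies on $P_z$ and on $P^y$. Every other wire belongs to just one hierarchy. We call $P_z$ an *input wire* and $P^y$ an *output wire*. The *gates* are the following sets of wires.

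- A **copy gate** consists of a non-singleton member of the hierarchy on some $P_z$, which enters the gate, and its two children, which leave it. An assignment of bits to these wires is *admissible* if all three are equal.
- A **sum gate** consists of a non-singleton member of the hierarchy on some $P^y$, which leaves the gate, and its two children, which enter it. An assignment is admissible if the three bits sum to zero.
- A **pin** consists of one output wire $P^y$, which enters it. Given $\beta\in B$, its only admissible value is $\beta(y)$.

Every wire enters one gate and leaves at most one. Distinct gates are distinct sets of wires.

A *computation* is an assignment $\tau$ of bits to all wires that is admissible at every copy gate and sum gate. It need not respect the pins. Its values on the input wires are arbitrary and determine the rest. Its output is
$$\operatorname{out}(\tau)(y):=\tau(P^y)=\sum_{z:\,y\in Y_z}\tau(P_z).$$
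By (2), the outputs of computations are exactly the elements of $N$.

### 6.3 From the Circuit to Graphs

Give each non-input wire $\omega$ the color $c(\omega)=1$. Give each input wire a color in $\{2,\dots,mq+1\}$, using one distinct color per type. The group $\Gamma$ preserves colors.

**Definition 6.1 (The Graph $G_\beta$).** For $\beta\in B$, form an uncolored graph as follows.

1. For each wire $\omega$ and each $a\in\mathbb F_2$, take a path on three nodes, called its tail, middle and head. This path is the *rail* $(\omega,a)$.
2. For each wire $\omega$, add a *marker* adjacent to the middles of its two rails. Join the marker to one corner of a new triangle by a new path with $c(\omega)$ edges. This path and triangle form the *flag* of $\omega$.
3. For each gate $\kappa$ and each admissible assignment $\alpha$, add a *gate node* $(\kappa,\alpha)$. For each $\omega\in\kappa$, join it to the rail $(\omega,\alpha(\omega))$. Use the head if $\omega$ enters $\kappa$, and the tail otherwise.

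The number of nodes does not depend on $\beta$. At any gate, at most two admissible assignments give a specified wire a specified value. So heads and tails have degree at most three, as do all other nodes.

The graph is connected. The marker connects the two rails of a wire, and gate nodes connect the wires of a hierarchy. The hierarchies on $P_z$ and $P^y$ share a wire whenever $y\in Y_z$. Finally, every line is a support (take $I=\emptyset$), and lines connect $Y$.

### 6.4 Analysis of the Graphs

Put $L=8m^2q^32^s$.

**Proposition 2.** *The graph $G_\beta$ has at most $q^mL$ nodes, and $\rho_k(G_\beta)\le(d2^k)^{(k-1)m}L^k$ for every $k\ge1$.*

*Proof.* We first lift each $\gamma\in\Gamma$ to an automorphism. By Lemma 2 there is a computation $\tau$ with $\operatorname{out}(\tau)=\beta\circ\gamma+\beta$. Map the marker and flag of $\omega$ to those of $\gamma\omega$. Map rails and gate nodes by
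$$(\omega,a)\mapsto(\gamma\omega,\,a+\tau(\omega)),\qquad(\kappa,\alpha)\mapsto(\gamma\kappa,\,(\alpha+\tau)\circ\gamma^{-1}).$$
At a copy or sum gate, the admissible assignments form a subspace that contains the restriction of $\tau$. So the new assignment is admissible. At the pin of $y$, the new value is $\beta(y)+\tau(P^y)=\beta(\gamma y)$, as the pin of $\gamma y$ requires. The map is therefore a bijection on nodes, and it preserves the edges of Definition 6.1.

For $y\in Y$, consider the hierarchy on $P^y$ and the hierarchies on all $P_z$ with $y\in Y_z$. Let $V_y$ consist of the nodes of their wires and gates, including the pin of $y$. These sets cover the graph, and the lift of $\gamma$ maps $V_y$ onto $V_{\gamma y}$.

These hierarchies contain at most $(2+2q)mq2^s\le4mq^22^s$ wires. A wire has $9+c(\omega)\le mq+10$ nodes in its rails, marker and flag. Charging each gate to its largest wire adds at most five nodes per wire. Since $mq+15\le2mq$, we get $|V_y|\le L$. This proves the size bound.

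Every $k$-tuple of nodes lies in some product $V_{y_1}\times\dots\times V_{y_k}$. A lift moves it into the product belonging to a fixed representative of the $\Gamma$-orbit of $(y_1,\dots,y_k)$. By Lemma 1 there are at most $(d2^k)^{(k-1)m}$ representatives. Each product contains at most $L^k$ tuples. ∎

**Proposition 3.** *If $\beta,\beta'\in B$ and $G_\beta\cong G_{\beta'}$, then $\beta=\beta'$.*

*Proof.* Let $\varphi:G_\beta\to G_{\beta'}$ be an isomorphism.

*Step 1: $\varphi$ permutes wires.* Without the flags, the graph is bipartite: heads, tails and markers lie on one side, and middles and gate nodes on the other. So the only triangles are those of the flags. Following the path out of a triangle to the first node of degree three identifies a marker and the color of its wire. The marker's other two neighbors are the middles, and these identify the two rails. Thus there are a color-preserving permutation $\sigma$ of the wires and bits $\tau(\omega)$ such that $\varphi$ maps the rail $(\omega,a)$ onto the rail $(\sigma\omega,a+\tau(\omega))$.

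*Step 2: $\sigma$ permutes gates.* The remaining nodes are the gate nodes, so $\varphi$ maps gate nodes to gate nodes. The node $(\kappa,\alpha)$ touches exactly the rails $(\omega,\alpha(\omega))$ with $\omega\in\kappa$. Hence $\sigma\kappa$ is a gate, and $\alpha\mapsto(\alpha+\tau)\circ\sigma^{-1}$ is a bijection between the admissible assignments of $\kappa$ and of $\sigma\kappa$. Pins, copy gates and sum gates have one, two and four admissible assignments respectively. So $\sigma$ preserves the kind of each gate.

The copy and sum conditions are symmetric in their three wires. Composing a computation with $\sigma^{-1}$ therefore gives a computation. Taking $\alpha=0$ above shows that $\tau$ is itself a computation. From the pins we get a permutation $\pi$ of $Y$ with $\sigma P^y=P^{\pi y}$ and $\beta'(\pi y)=\beta(y)+\tau(P^y)$. Therefore
$$\beta'\circ\pi+\beta\in N.\tag{3}$$

*Step 3: $\pi$ permutes the supports of each type.* For an input $z$, preservation of colors gives $\sigma P_z=P_{z'}$ with $z'$ of the same type. Let $\tau_z$ be the computation that is $1$ on $P_z$ and $0$ on all other input wires. Then $\tau_z\circ\sigma^{-1}=\tau_{z'}$, since both are computations and they agree on input wires. Comparing outputs gives $\pi Y_z=Y_{z'}$.

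*Step 4: $\pi\in\Gamma$.* The supports of type $(i,\emptyset)$ are the $i$-lines, so $\pi$ maps $i$-lines to $i$-lines for every $i$. Two points have the same $i$-th coordinate exactly when they are connected by lines in the other directions. Hence $\pi=(\pi_1,\dots,\pi_m)$ for permutations $\pi_i$ of $X$.

Since $w>d$, the type $(i,\{j\})$ occurs for every $j\le d$. Apply Step 3 to an input of this type with $h$ the identity. It shows that $\pi_i$ maps $\{x:x_j=1\}$ onto $\{x:(h'^{-1}x)_j=1\}$ for some $h'\in H$. Thus $(\pi_i^{-1}x)_j=(h'^{-1}x)_j$, which is $x_j$ plus an affine function of $x_1,\dots,x_{j-1}$. This holds for every $j$, so $\pi_i\in H$.

Lemma 2 now gives $\beta'\circ\pi+\beta'\in N$. Together with (3), this gives $\beta+\beta'\in B\cap N=0$. ∎

*Proof of Theorem 5.* Put $\lambda=\log n$, $d=\lfloor\lambda^{1/3}\rfloor$ and $m=\lfloor\lambda/d\rfloor-d$. Then
$$\lambda-d<dm+d^2\le\lambda,\qquad m+d^2=o(\log\Lambda),\qquad m\log d=(\tfrac13+o(1))\log\Lambda.$$
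Take the graphs $G_\beta$ for $\beta\in B$, and let $D=\dim B$. They are pairwise non-isomorphic by Proposition 3.

For large $n$ we have $\log L=d^2/2+O(d)\le d^2$. So the graphs have at most $2^{dm+d^2}\le n$ nodes. Since $s+1\le d^2$, Lemma 2 gives
$$\log D\ \ge\ dm-2m\log d\ \ge\ \lambda-(\tfrac23+o(1))\log\Lambda\ \ge\ \lambda-\log\Lambda.$$
Finally, Proposition 2 gives
$$\log\rho_k(G_\beta)\le(k-1)m(\log d+k)+kd^2\le k^2(m\log d+m+d^2)\le k^2\log\Lambda.$$
The last inequality holds once $n$ exceeds a threshold independent of $k$. ∎

## 7 Conclusion

An equivariant structural encoding can make graph Transformers complete, but the optimal length is $n^{1\pm o(1)}$ bits per entry. In particular, no extension of *SPIS* by polylogarithmically many features of polylogarithmic precision is complete, even on graphs of maximum degree three. The obstruction is symmetry, since three bits suffice once nodes in the same orbit may be treated differently. The exact length, between roughly $n/\Lambda^5$ and $n\log n$, remains open.

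## A Proofs

### A.1 Proof for Theorem 2

Let $c_1,\dots,c_D$ be the coordinates of $\beta$ in the product basis of $B$. By Proposition 3 they depend only on the isomorphism class of $G_\beta$. For uniform $\beta$ they are independent fair bits.

Let $Z$ be the outcome on $G_\beta$, and let $\mathsf H$ denote entropy. Theorem 1 gives $\mathsf H(Z)\le J$. By subadditivity of conditional entropy,
$$\sum_{j=1}^D\big(1-\mathsf H(c_j\mid Z)\big)\le D-\mathsf H(c_1,\dots,c_D\mid Z)\le\mathsf H(Z)\le J.$$
Each summand is nonnegative. Suppose $c_j$ can be predicted from $Z$ with error probability at most $1/2-\eta$. Fano's inequality [16] bounds $\mathsf H(c_j\mid Z)$ by the binary entropy of $1/2-\eta$, which is at most $1-2\eta^2$. Each such $j$ therefore contributes at least $2\eta^2$ to the sum. ∎

### A.2 Proof for Theorem 3

We use four published facts, all stated in [17, Sections 2–3].

- Every subgroup of $\operatorname{Sym}(r)$ has a subgroup with the same orbits that is generated by at most $\log r$ elements (Lovász; see [17, Theorem 3.2]).
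- Every finite group is generated by a solvable subgroup and one of its conjugates [1]. Hence it is generated by a solvable subgroup and one further element.
- $\operatorname{Sym}(r)$ has at most $2^{17r}$ conjugacy classes of maximal solvable subgroups [15].
- A solvable subgroup of $\operatorname{Sym}(r)$ has order at most $24^{(r-1)/3}$ [8].

Following Pyber's argument, let $\mathcal K_r$ be the set of groups $\langle Q',\theta\rangle$, where $\theta\in\operatorname{Sym}(r)$ and $Q'\le\operatorname{Sym}(r)$ is solvable and generated by at most $\log r$ elements. Choosing a maximal solvable subgroup, then generators of $Q'$ inside it, and then $\theta$, gives
$$|\mathcal K_r|\le r!\,2^{17r}\cdot24^{(r-1)(\log r)/3}\cdot r!=2^{O(r\log(2r))}.$$

Every $A\le\operatorname{Sym}(r)$ contains a member of $\mathcal K_r$ with the same orbits. To see this, write $A=\langle Q,\theta\rangle$ with $Q$ solvable. Replace $Q$ by a subgroup $Q'$ with the same orbits and at most $\log r$ generators. A set is invariant under $Q'$ and $\theta$ exactly when it is invariant under $A$.

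For each representative $G^*$ with $r\le n$ nodes, fix such a subgroup $K$ of $\operatorname{Aut}(G^*)$. With $o$ as in Section 5.1, define
$$f_A(v,G)=\big(r,\ \text{the index of }K\text{ in }\mathcal K_r,\ o(v),\ \text{the neighborhood of }o(v)\text{ in }G^*\big).$$
This encoding is equivariant and has length $O(n\log n)$. Its values reveal $K$ and the neighborhood of one node in each $K$-orbit. Applying the elements of $K$ recovers all neighborhoods, and hence $G^*$. ∎

The second fact depends on the classification of finite simple groups. The first fact alone gives length $O(n\log^2n)$, by listing generators.

### A.3 Proof for Theorem 4

Number the orbits on $V^k$ arbitrarily by positive integers at most $n^k$. Form a table with one row for each orbit $O$ on $V^{k+1}$. For $(\mathbf v,u)\in O$, the row lists
$$|O|,\quad\operatorname{atp}(\mathbf v,u),\quad f_A(\mathbf v,G),\quad f_R(\mathbf v,u,G),$$
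and the numbers of the orbits of $\mathbf v,\mathbf v[1\leftarrow u],\dots,\mathbf v[k\leftarrow u]$. By equivariance the row does not depend on the representative. Say that $O$ *lies over* the orbit of $\mathbf v$.

The table determines $|V|$, because the sizes $|O|$ sum to $|V|^{k+1}$. It determines the size of each orbit $Q$ on $V^k$, because the sizes of the orbits over $Q$ sum to $|Q||V|$. If $\mathbf v\in Q$ and $O$ lies over $Q$, then exactly $|O|/|Q|$ nodes $u$ satisfy $(\mathbf v,u)\in O$.

We claim that $g_t$ is constant on each orbit $Q$, with a value determined by the table. For $t=0$, read it from any row over $Q$. For $t>0$, each row $O$ over $Q$ contributes one element to the multiset in Definition 3.2, with multiplicity $|O|/|Q|$. That element is determined by the row and the labels at time $t-1$. The claim follows by induction, so the table determines the outcome.

The number of possible rows is at most
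$$n^{k+1}\cdot3^{k(k+1)/2}\cdot4^b\cdot n^{k(k+1)}<4^b\,n^{2(k+1)^2}.$$
The strict inequality leaves room for a blank row. Padding every table to $\lfloor R\rfloor$ rows shows that there are at most $\big(4^bn^{2(k+1)^2}\big)^R$ tables. ∎

## B Connections to Previous Encodings

**SPIS and Its Extensions.** *SPIS* records a distance, a node count and an edge count, so it has length $O(\log n)$. Theorem 1 covers every equivariant extension of it by at most $n^{1-\varepsilon}$ bits. The extra bits may be subgraph counts, quantized outputs of an equivariant pretrained encoder, or a hash of the isomorphism type of the whole graph.

**Exact Distance and Spectral Encodings.** Some real-valued encodings can be added at unlimited precision without escaping the lower bound. Suppose that, on graphs with at most $n$ nodes, $\psi(v,u,G)$ is a function of the folklore 2-WL label of $(v,u)$ at some time $t_0$. Resistance distance and eigenspace projections are examples [19, 20].

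Given a one-dimensional equivariant scheme $(f_A,f_R)$ of length $b$, run the two-dimensional test with $(f_A(v,G),f_R(v,u,G))$ as the absolute encoding of $(v,u)$. From time $t_0$ on, the label of $(v,u)$ determines both $f_R$ and $\psi$ on that pair. Also, $g_{t+1}(v,u)$ determines $g_t(u,u)$, and $g_{t+2}(v,v)$ determines $\{\!\{g_{t+1}(v,u):u\in V\}\!\}$. By induction, $g_{t_0+2t}(v,v)$ determines the $t$-th SEG-WL label of $v$ for the scheme $(f_A,(f_R,\psi))$. Theorem 1, with dimension two and length $2b$, shows that completeness still requires $b\ge n^{1-o(1)}$.

## C Limitations

The lower bound is asymptotic and becomes nontrivial only for graphs far larger than those in any dataset. It concerns separating all graphs with one scheme: a short random hash of the isomorphism type separates any fixed pair with high probability. Counting bits is necessary, since one unrestricted real number can name an isomorphism class. Encodings that break symmetry, such as random node identifiers or eigenvectors in an arbitrarily chosen basis, fall outside Definition 3.1. Finally, Theorem 3 bounds length only and makes no claim about running time.
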